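# How Many NEAR/FAR Judgments Can Relative Distance Information Replace?

Claude

*Autonomous unpublished manuscript*

## Abstract

Satoh and Okamoto showed that the weights of an $n$-dimensional weighted Euclidean distance are PAC-learnable from random pairs marked NEAR or FAR and, separately, from random triads ("is $A$ at least as close to $B$ as to $C$?"). We determine how far triads can replace marks in their model, where answers are noise-free and cases are drawn independently from an arbitrary distribution.

For $n\ge2$ and small $\epsilon,\delta$, the NEAR relation can be learned with error $\epsilon$ and confidence $1-\delta$ from $M$ marks and $T$ triads if and only if, up to absolute constant factors,

$$M\gtrsim\frac{n+\log(1/\delta)}{\epsilon},\qquad\text{or}\qquad M\gtrsim\frac1{\epsilon^2}+\frac{\log(1/\delta)}{\epsilon}\ \text{ and }\ T\gtrsim\frac n{\epsilon^2}.$$

Triads therefore make the number of marks independent of the dimension, but only down to a quadratic floor. For learning to compare two arbitrary pairs, the same characterization holds with floor $1/\epsilon^3$. The learners that attain the second alternative exactly use exhaustive search. For NEAR/FAR, we also give a polynomial-time learner that loses a factor $O(\log(1/\delta))$ and outputs a case-dependent threshold.

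## Introduction

A case-based reasoning system uses a distance for two purposes. It ranks stored cases against a new case, and it decides whether a stored case is close enough to be used. (Satoh & Okamoto 1994) gives a PAC analysis for each purpose. Pairs marked NEAR or FAR, which we call *marks*, teach a weight vector and a threshold that predict further marks. *Triads* teach a weight vector that predicts further triads. Both results reduce to the half-space bound of (Blumer et al. 1989) and use $O((n\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples.

Later work has sharpened the analysis of each kind of information. The factor $\log(1/\epsilon)$ can be removed (Hanneke 2016; Bousquet et al. 2020), and the resulting bound is optimal for half-spaces (Ehrenfeucht et al. 1989). Dimension-dependent lower bounds for metric learning appear in (Verma & Branson 2015; Jain et al. 2017; Alon et al. 2024). These results do not say what one kind of information is worth for predicting the other.

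Labels and comparisons are combined in (Kane et al. 2017; Xu et al. 2017), and the latter obtains a number of labels independent of the dimension. Those learners may compare any two instances of their choice, so they can sort a sample and search for one threshold. In our problem an instance is a pair of cases, and a triad compares two pairs only when they share a case. Ordinal embedding recovers all distances, up to scale, from triads, but needs geometric assumptions on the set of cases (Arias-Castro 2017).

For example, take two attributes and the cases $A=(0,0)$, $A'=(1,0)$, $B=(100,100)$ and $B'=(100,101)$. The weights $(1,2)$ and $(2,1)$ answer every triad on these cases in the same way. With threshold $3/2$, the first makes $(A,A')$ NEAR and $(B,B')$ FAR. No threshold reproduces this with the second. A related difficulty is known in deep metric learning as *threshold inconsistency*: a distance that ranks well may need different thresholds in different regions (Zhang et al. 2024).

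By repeating this example, one can hide $\Omega(n)$ bits from all triads. One might therefore expect the number of marks to remain proportional to $n$. We show that this holds only while $n\lesssim1/\epsilon$. For a fixed small $\delta$, our results are as follows.

1. With $O(n/\epsilon^2)$ triads, $O(1/\epsilon^2)$ marks suffice in every dimension.
2. With any number of triads, $\Omega(\min\{n/\epsilon,1/\epsilon^2\})$ marks are necessary.
3. With fewer than a small constant times $n/\epsilon^2$ triads, $\Omega(n/\epsilon)$ marks are necessary, as if there were no triads at all.

The first result rests on symmetry. Triads leave one unknown threshold for each case. If we know the thresholds of a few random cases, we know which of them are near a new case, and this locates the threshold of the new case. The lower bounds use product distributions, as the model requires, and hold even when the learner knows the distribution. To our knowledge, no earlier result gives a dimension-free number of marks from triads under arbitrary distributions, or the matching limits.

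## Formal Problem Description

Let $\mathbf P$ be a probability distribution on $\mathbb R^n$, whose points are *cases*. For $W\in[0,\infty)^n$, put

$$dist_W(A,B)=\sum_{i=1}^nW_{(i)}(A_{(i)}-B_{(i)})^2.$$

The teacher holds a weight vector $W^*$ and a threshold $D^*>0$. We write $d=dist_{W^*}$ and $f(A,B)=\mathbf 1[d(A,B)\le D^*]$, so that $f=1$ means NEAR. There are two kinds of examples, all drawn independently.

- A *mark* is a pair $(A,B)\sim\mathbf P^2$ with the answer $f(A,B)$.
- A *triad* is a triple $(A,B,C)\sim\mathbf P^3$ with the answer $\mathbf 1[d(A,B)\le d(A,C)]$.

A *rule* is a $\{0,1\}$-valued function of two cases, and $\|h-h'\|$ denotes $\mathbf P^2(h\ne h')$. A budget $(M,T)$ is *sufficient* if some learner, given $M$ marks and $T$ triads, outputs a rule $h$ with $\|h-f\|\le\epsilon$ with probability at least $1-\delta$, for all $\mathbf P$, $W^*$ and $D^*$. Learners may be randomized.

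Throughout, $n\ge2$, $0<\epsilon,\delta\le2^{-10}$ and $L=\ln(1/\delta)$. All implicit constants are absolute. We consider two conditions, each with a constant $c$:

$$M\ge c\,\frac{n+L}{\epsilon},\tag{I}$$

$$M\ge c\Big(\frac1{\epsilon^2}+\frac L\epsilon\Big)\quad\text{and}\quad T\ge c\,\frac n{\epsilon^2}.\tag{II}$$

We begin with the lower bound.

**Theorem 1** *There is an absolute constant $c>0$ such that every sufficient budget satisfies (I) or (II). This remains true if the learner is told $\mathbf P$.*

**Proof:** We choose the target at random and use the following observation.

> $(*)$ Suppose that a fixed set of test instances has probability $\beta\ge16\epsilon$, and that the learner errs on each of them with probability at least $1/8$. Then, for some target, the error exceeds $\epsilon$ with probability at least $1/15>\delta$.

Indeed, the misclassified mass $X$ within this set satisfies $X\le\beta$ and $\mathbb EX\ge\beta/8$. Hence $\Pr(X>\beta/16)\ge1/15$.

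*The construction.* Let $k_0=\lfloor1/(1024\epsilon)\rfloor$. Take positive integers $k\le k_0$ and $r$ with $kr\le n-1$, and put $p=16\sqrt{\epsilon k}\le1/2$. The cases form clusters $0,1,\dots,k$.

- Cluster $0$ has two cases $O,O'$, each of mass $(1-p)/2$.
- Cluster $i\ge1$ has a *hub* $H_i$ of mass $p/(2k)$ and *spokes* $S_{i1},\dots,S_{ir}$, each of mass $p/(2kr)$.

Each spoke $S_{ij}$ has a private attribute, equal to $1$ on that spoke and $0$ on all other cases. Its weight is $3+2\sigma_{ij}$, where the $\sigma_{ij}$ are independent fair bits.

One further attribute, the *position*, has weight $1$. A case in cluster $i$ has position $iR$ plus an offset, where $R$ is large. The offsets of $O$ and $O'$ are $2$ and $4$. All other offsets are distinct powers of two, each at most $1/2$. Unused attributes are zero, and $D^*=4$.

We claim that, for large $R$, *a comparison between two pairs does not depend on $\sigma$ if at least one pair joins different clusters.* This is clear if the two unordered pairs coincide. Otherwise, write their position gaps as $sR+u$ and $s'R+u'$, with integers $s\ge1$ and $s'\ge0$. If $s=s'$, then $u\ne u'$, because a nonzero difference of two powers of two determines both powers. So in all cases $|(sR+u)^2-(s'R+u')^2|\to\infty$ as $R\to\infty$. The private attributes add at most $10$ to any distance, and there are finitely many pairs. The claim follows.

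For large $R$, pairs joining different clusters are FAR. Two different spokes are also FAR. The pair $\{H_i,S_{ij}\}$ is NEAR exactly when $\sigma_{ij}=0$, and its probability, counting both orders, is

$$q=\frac{p^2}{2k^2r}=\frac{128\epsilon}{kr}.$$

Say that a mark *touches* $\sigma_{ij}$ if it is this pair. Say that a triad touches $\sigma_{ij}$ if it lies inside cluster $i$ and contains $S_{ij}$. This has probability at most

$$3\cdot\frac p{2kr}\Big(\frac pk\Big)^2\le\frac{2q}k.$$

Touching depends only on the cases drawn, and every answer depends only on the bits it touches.

*The three bounds.* Suppose that $Mq+2Tq/k\le1/2$. Then each bit is untouched with probability at least $1/2$, so the learner errs on each hub-spoke pair of a cluster with probability at least $1/4$. These pairs have total mass $128\epsilon$, and $(*)$ applies. Every sufficient budget therefore satisfies

$$M+\frac{2T}k>\frac{kr}{256\epsilon}.$$

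If $n>1/\epsilon$, take $k=k_0$ and $r=\lfloor(n-1)/k_0\rfloor$, so that $kr\ge n/4$. This gives

$$M+\epsilon T=\Omega(n/\epsilon)\qquad\text{when }n>1/\epsilon.\tag{1}$$

Next take $r=1$. A triad inside a cluster now repeats a case, so no triad depends on $\sigma$, and the term in $T$ disappears. With $k=\min\{n-1,k_0\}$ we get

$$M=\Omega\big(\min\{n,1/\epsilon\}/\epsilon\big).\tag{2}$$

Finally take $k=r=1$. With probability $(1-q)^M\ge e^{-256\epsilon M}$, no mark touches the only bit. The learner then errs with probability $1/2$ on the ordered pair $(H_1,S_{11})$, whose mass is $64\epsilon$. Hence $\delta\ge e^{-256\epsilon M}/2$, and

$$M=\Omega(L/\epsilon).\tag{3}$$

If $n\le1/\epsilon$, then (2) and (3) give (I). Otherwise (1) gives $M=\Omega(n/\epsilon)$ or $T=\Omega(n/\epsilon^2)$. Together with (2) and (3), these give (I) and (II) respectively. □

The next theorem shows that the bound is tight in all parameters, even if the output must be a weight vector and a single threshold.

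**Theorem 2** *There are an absolute constant $C$ and a learning algorithm with the following properties for all $\mathbf P$, $W^*$ and $D^*$:*

1. *The algorithm receives any budget that satisfies (I) or (II) with $c=C$.*
2. *It outputs $W\in[0,\infty)^n$ and $D>0$, in finite but not necessarily polynomial time.*
3. *With probability at least $1-\delta$, the rule $\mathbf 1[dist_W\le D]$ has error at most $\epsilon$.*

The proof uses two known facts and three lemmas.

**Fact A.** *From $O((n+L)/\gamma)$ marks, one can find $(W,D)$ with error at most $\gamma$ on marks, with probability at least $1-\delta$. The same holds for finding $W$ from triads, with error measured on triads.*

(Bousquet et al. 2020) proves that a consistent stable compression scheme of size $s$ has error $O((s+L)/m)$, with probability at least $1-\delta$, on $m$ realizable examples. Here *stable* means that deleting an example outside the compression set leaves that set unchanged.

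We apply this as they do for support vector machines. Write each answer as a linear constraint, replacing each strict inequality by a gap of $1$. Add $W\ge0$ and, for marks, $D\ge1$. A multiple of the target is feasible. Take the feasible point of least Euclidean norm. By the optimality conditions and Carathéodory's theorem, at most $n+1$ examples determine it. The first smallest such subset, in a fixed order, is a stable compression set. For rational data, the point can be computed in polynomial time (Kozlov et al. 1979).

**Fact B** (relative deviation bounds; see Boucheron et al. 2005, Theorem 5.1). *Let $\mathcal H$ have VC dimension $v$, and let $\gamma\le1/2$. Given $O((v\ln(1/\gamma)+L)/\gamma)$ independent labelled examples, with probability at least $1-\delta$ every member satisfies*

$$\mathrm{err}\le2\,\widehat{\mathrm{err}}+\gamma\qquad\text{and}\qquad\widehat{\mathrm{err}}\le2\,\mathrm{err}+\gamma,$$

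*where $\widehat{\mathrm{err}}$ is the empirical error. In particular, an empirical minimizer has error at most $4\inf_{\mathcal H}\mathrm{err}+3\gamma$. For finite $\mathcal H$, the term $v\ln(1/\gamma)$ may be replaced by $\ln|\mathcal H|$.*

Now fix an integer $k\ge2$ and a nonnegative function $e$ of two cases whose triad answers differ from those of $d$ with probability at most $1/k^2$. A *local rule* has the form $\mathbf 1[e(x,y)\le t(x)]$ with $t(x)\ge-1$. It need not be symmetric. A *cut* is a rule that is a nonincreasing function of $d$. Every cut is symmetric, and $f$ is a cut.

The first lemma applies, to each case separately, the familiar square-root loss in passing from ranking to classification (Narasimhan & Agarwal 2013; Xu et al. 2017).

**Lemma 1** *For every cut $\varphi$ there is a local rule $g$ with $\|\varphi-g\|\le2/k$.*

**Proof:** For each $x$, let $t(x)$ be the least $t\ge-1$ such that

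$$\mathbf P\{y:\varphi(x,y)=1,\ e(x,y)>t\}\le1/k.$$

The false negatives at $x$ have mass at most $1/k$. If $t(x)=-1$, there are no false positives. Otherwise, the cases $z$ with $\varphi(x,z)=1$ and $e(x,z)\ge t(x)$ have mass at least $1/k$. For such a $z$ and any false positive $y$, we have $d(x,y)>d(x,z)$ but $e(x,y)\le e(x,z)$. So the false positives at $x$ have mass at most $k$ times the triad error at $x$. Averaging over $x$ proves the lemma. □

The *fit* of a list $(U_1,Y_1),\dots,(U_m,Y_m)$ in $[0,\infty)\times\{0,1\}$ is the least $\hat t\in\{-1,U_1,\dots,U_m\}$ that minimizes the number of $i$ with $Y_i\ne\mathbf 1[U_i\le\hat t]$.

**Lemma 2** *Suppose the list consists of $m\ge0$ independent copies of $(U,Y)$. Let $t\ge-1$ and $\nu=\Pr(Y\ne\mathbf 1[U\le t])$. Then, for a fresh copy of $U$,*

$$\Pr\big(\mathbf 1[U\le\hat t]\ne\mathbf 1[U\le t]\big)\le4\nu+\frac2{m+1}.$$

**Proof:** Draw $m+1$ copies, and let $Z$ be the number that $t$ misclassifies. Call a copy *bad* if the fit $\hat t$ of the other $m$ copies disagrees with $t$ on it.

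Each of the other copies lying between $t$ and $\hat t$ is misclassified by exactly one of the two thresholds. The fit makes no more mistakes than $t$, so there are at most $2Z$ such copies. Applying this to the largest bad value above $t$ shows that at most $2Z+1$ bad copies lie above $t$. In the same way, at most $2Z+1$ lie at or below $t$. By exchangeability, the required probability is at most $(4\,\mathbb EZ+2)/(m+1)$. □

The main lemma says that a cut can be described, to accuracy $O(1/k)$, by $O(k)$ bits. Writing down the thresholds of $k$ cases would cost $k\log k$ bits. We avoid the logarithm by recording only corrections to predicted values, a device familiar from (Kolmogorov & Tikhomirov 1959). Here the predictions come from symmetry.

**Lemma 3** *Let $k$ be a power of two. From $e$ and a pool of $4k$ independent unlabelled cases, one can construct a local rule $h_v$ for each $v\in\mathbb Z^{2k-2}$, with the following property. For every cut $\varphi$ there is a choice of $v$, depending on the pool, such that*

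$$\mathbb E\|v\|_1\le88k\qquad\text{and}\qquad\mathbb E\|h_v-\varphi\|\le24/k.$$

**Proof:** For each level $j=1,\dots,\log_2k$, put $m=2^j$ and set aside $m$ *anchors* $a_1,\dots,a_m$ and $m$ *rulers* $z_1,\dots,z_m$. Different levels use disjoint parts of the pool. The vector $v$ has one entry $v_{j,i}$ for each anchor. Start with $h_0=0$, and define $h_j$ as follows.

1. Put $r_i=v_{j,i}+\sum_lh_{j-1}(a_i,z_l)$, clipped to the range $[0,m]$.
2. Let $\rho_i$ be the $r_i$-th smallest of $e(a_i,z_1),\dots,e(a_i,z_m)$, or $-1$ if $r_i=0$.
3. For a case $x$, let $t_j(x)$ be the fit of the list $\big(e(x,a_i),\,\mathbf 1[e(a_i,x)\le\rho_i]\big)_{i\le m}$. Put $h_j(x,y)=\mathbf 1[e(x,y)\le t_j(x)]$.

The rule of the last level is $h_v$.

Given $\varphi$, take $g$ and its thresholds $t(\cdot)$ from Lemma 1. Choose $v$ level by level, by

$$v_{j,i}=\sum_l\big(g(a_i,z_l)-h_{j-1}(a_i,z_l)\big).\tag{4}$$

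Then $\rho_i=\rho(a_i)$, where $\rho(a)$ is the largest value $e(a,z_l)$ not exceeding $t(a)$, or $-1$ if there is none. In particular, $h_j$ now depends only on the cases of level $j$.

Let $g_j(a,x)=\mathbf 1[e(a,x)\le\rho(a)]$. If $g_j(a,x)\ne g(a,x)$, then $x$ is the unique farthest case from $a$ among those of $x,z_1,\dots,z_m$ within $e$-distance $t(a)$. By exchangeability, $\mathbb E\|g_j-g\|\le1/m$. Since $\varphi$ is symmetric, we also have $\mathbf P^2(g(a,x)\ne g(x,a))\le4/k\le4/m$. Therefore

$$\Pr\big(g_j(a,x)\ne g(x,a)\big)\le5/m.$$

Given $x$ and the rulers, the list in step 3 consists of independent copies of $(e(x,a),g_j(a,x))$ with $a\sim\mathbf P$. Apply Lemma 2 with $t=t(x)$ and average over $x$ and the rulers. This gives

$$\mathbb E\|h_j-g\|\le22/2^j,$$

which also holds trivially for $j=0$. At the last level we obtain $\mathbb E\|h_v-\varphi\|\le24/k$.

The rule $h_{j-1}$ is independent of the cases of level $j$. So (4) gives $\mathbb E|v_{j,i}|\le2^j\cdot22/2^{j-1}=44$. There are fewer than $2k$ entries, and the lemma follows. □

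**Proof of Theorem 2:** Under (I), use Fact A. If (II) holds and $L>n$, then (I) holds with half the constant, and Fact A applies again. So assume (II) and $L\le n$.

Let $k$ be the least power of two that is at least $2000/\epsilon$. We obtain unlabelled cases by ignoring the answers of spare triads. Each of the following steps uses fresh examples and fails with probability at most $\delta/4$.

1. By Fact A, $O((n+L)k^2)$ triads give a weight vector $V$ with triad error at most $1/k^2$. Put $e=dist_V$.

2. Draw $\lceil\log_2(4/\delta)\rceil$ pools. For each pool, list all $h_v$ with $\|v\|_1\le352k$. By Lemma 3 and two applications of Markov's inequality, each pool has probability at least $1/2$ of contributing a rule with error at most $96/k$. Since $\sum_{v\in\mathbb Z^N}2^{-\|v\|_1}=3^N$, we have
$$\#\{v\in\mathbb Z^N:\|v\|_1\le b\}\le2^b3^N.\tag{5}$$
So each pool contributes $2^{O(k)}$ rules.

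3. Select the listed rule $h$ with the fewest mistakes on $O(k(k+L))$ marks. By Fact B with $\gamma=1/k$, we have $\|h-f\|\le387/k$.

4. Label $O(k(n\ln k+L))$ unlabelled pairs by $h$. Find $(W,D)$ with the fewest disagreements, for example by testing each subset of the pairs by linear programming. These rules are half-spaces in the squared coordinate differences, so their VC dimension is at most $n+1$. They include $f$. By Fact B, the output is within $1551/k$ of $h$, and hence within $1938/k\le\epsilon$ of $f$.

Only step 3 uses marks, and it uses $O(1/\epsilon^2+L/\epsilon)$ of them. Since $L\le n$, the other steps use $O(n/\epsilon^2)$ triads. □

The number of marks also stays independent of $n$ under a polynomial time bound. For running times, we assume rational cases and count their bit length.

**Theorem 3** *For all $\mathbf P$, $W^*$ and $D^*$, each of the following can be done in polynomial time, with error at most $\epsilon$ and probability at least $1-\delta$:*

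1. *From $O(L/\epsilon^2)$ marks and $O(nL/\epsilon^2)$ triads, output a rule $\mathbf 1[dist_V(x,y)\le t(x)]$, where $V\in[0,\infty)^n$ and $t(x)$ is computable in polynomial time.*
2. *From $O(\epsilon^{-2}\ln(1/(\epsilon\delta)))$ marks and $\mathrm{poly}(n,1/\epsilon,1/\delta)$ triads, output a weight vector $W$ and a single threshold $D$.*

**Proof of part 1:** If $n\le1/\epsilon$, apply Fact A to the marks. Otherwise put $k=\lceil300/\epsilon\rceil$, obtain $e=dist_V$ with triad error at most $1/k^2$ by Fact A, and let $g$ be the local rule that Lemma 1 gives for $f$.

Take $k^2$ marks. Give each mark $(a,b)$ its own $k-1$ unlabelled rulers. For a case $x$, sort the $k+1$ cases consisting of $x$, $b$ and these rulers by $e(a,\cdot)$. Break ties by a uniformly random order of the $k+1$ roles, drawn once for each mark. Close the sorted list into a cycle. We say that $x$ *consults* the mark if $b$ immediately follows $x$.

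Let $t(x)$ be the fit of the entries $(e(x,a),f(a,b))$ over the marks that $x$ consults, and let $h$ be the resulting local rule.

For fixed $x$ and $a$, the other $k$ roles are exchangeable, so $x$ consults the mark with probability exactly $1/k$. Hence the number $K$ of consulted marks is binomial with parameters $k^2$ and $1/k$, and $\mathbb E[1/(K+1)]\le1/k$. Given which marks are consulted, they are independent and identically distributed, and their first cases still have distribution $\mathbf P$. Lemma 2 therefore applies to the threshold of $g$ at $x$, with

$$\nu(x)=k\Pr\big(x\text{ consults }(a,b)\text{ and }f(a,b)\ne g(x,a)\big).$$

We bound the average of $\nu(x)$. By symmetry of $f$, a disagreement requires $f(x,a)\ne g(x,a)$ or $f(a,b)\ne f(a,x)$. The first event contributes at most $2/k$.

For the second event, let $J$ be the number of times that $f(a,\cdot)$ changes value around the cycle. When $x\sim\mathbf P$, all $k+1$ roles are exchangeable, so the contribution is $\mathbb EJ/(k+1)$. The function $g(a,\cdot)$ changes value at most twice around the cycle. Each position where $f(a,\cdot)$ differs from it adds at most two changes. Thus $\mathbb EJ\le2+4(k+1)/k$, and the contribution is at most $6/k$.

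It follows that $\mathbb E\,\nu(x)\le8/k$, and

$$\mathbb E\|h-f\|\le\frac{32}k+\frac2k+\frac2k=\frac{36}k.$$

So one run has error at most $72/k$ with probability at least $1/2$. Make $O(L)$ independent runs and select the best on $O(kL)$ fresh marks. By Fact B, its error is at most $291/k\le\epsilon$. We allow failure probability $\delta/3$ each for $V$, the runs and the selection. The rulers take $O(Lk^3)$ spare triads, which is $O(nL/\epsilon^2)$ because $n>1/\epsilon$. □

Figure 1 shows one run of this algorithm.

```
Calibrate(k)
begin
  Learn V from triads, with triad error at most 1/k^2.
  Store k^2 marks, each with k-1 rulers and a tie-breaking order.
end

Predict(x, y)
begin
  for every stored mark (a, b)
    Arrange x, b and the rulers in a cycle by distance from a.
    if b immediately follows x
      then record dist_V(x, a) with the answer of (a, b).
  Let t be the fit of the records.
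  if dist_V(x, y) <= t then output NEAR else output FAR.
end
```

Figure 1: algorithm for case-dependent thresholds

**Proof of part 2:** Put $k=\lceil23/\epsilon\rceil$. A NEAR mark $(a,b)$ *certifies* a pair $(x,y)$ if $d(x,y)\le d(x,a)\le d(a,b)$. A FAR mark certifies it if $d(x,y)\ge d(x,a)\ge d(a,b)$. A certified pair has the same answer as the mark, and certification is decided by four triads.

We show that most pairs are easy to certify. The argument discards the longest edges at each vertex, as in the study of increasing paths begun by (Graham & Kleitman 1973). For any set $G$ of cases and any real function $\psi$,

$$\mathbf P\big\{y\in G:\ \mathbf P\{z\in G:\psi(z)\ge\psi(y)\}<1/k\big\}\le1/k,\tag{6}$$

because the set on the left is an increasing union of sets of mass below $1/k$.

Call a NEAR pair $(x,a)$ *good* if $\mathbf P\{b:d(a,x)\le d(a,b)\le D^*\}\ge1/k$. By (6) with $a$ fixed, the NEAR pairs that are not good have mass at most $1/k$. Now apply (6) with $x$ fixed and $G=\{a:(x,a)\text{ is good}\}$. Outside a further mass $1/k$, every good pair $(x,y)$ satisfies

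$$\mathbf P\{a:(x,a)\text{ is good and }d(x,a)\ge d(x,y)\}\ge1/k.$$

A random mark certifies such a pair with probability at least $1/k^2$. The same argument, with the order reversed, applies to FAR pairs. The exceptional pairs have total mass at most $4/k$.

Take $M=\lceil k^2\ln(4k/\delta)\rceil$ marks. The nonexceptional pairs left uncertified have expected mass at most $\delta/(4k)$. So with probability at least $1-\delta/4$, all uncertified pairs have total mass at most $5/k$.

Draw $N=O(k(n\ln k+L))$ unlabelled pairs. From polynomially many separate triads, learn $V$ with triad error at most $\delta/(16MN)$. With probability at least $1-\delta/2$, it correctly answers all $4MN$ triads that decide certification.

Solve the linear program of Fact A on the pairs certified in this way. Among the $N$ pairs, its solution can err only on uncertified ones. By Fact B, with probability at least $1-\delta/4$, their fraction is at most $11/k$ and the true error is at most $23/k\le\epsilon$. □

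## Extension

We now ask for the whole order of distances. A *tetrad* is a quadruple $(A,B,A',B')\sim\mathbf P^4$ with the answer $\mathbf 1[d(A,B)\le d(A',B')]$. The learner receives $Q$ tetrads and $T$ triads. Its error is the probability of answering a fresh tetrad wrongly, and sufficient budgets are defined as before.

**Theorem 4** *Consider the condition*

$$Q\ge c\,\frac{n+L}\epsilon,\qquad\text{or}\qquad Q\ge c\Big(\frac1{\epsilon^3}+\frac L\epsilon\Big)\ \text{ and }\ T\ge c\,\frac n{\epsilon^2}.$$

1. *With a small absolute constant $c$, every sufficient budget satisfies it, even if the learner is told $\mathbf P$.*
2. *With a large absolute constant $c$, every budget satisfying it is sufficient. The learner outputs a weight vector, not necessarily in polynomial time.*

**Proof of part 1:** First use the construction of Theorem 1. A tetrad can depend on $\sigma_{ij}$ only if one of its pairs lies inside cluster $i$ and contains $S_{ij}$. This has probability at most $4q$.

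As test instances, take the tetrads whose first pair is some $\{H_i,S_{ij}\}$ and whose second pair is $\{O,O'\}$. Since $d(O,O')=4$, the answer is $1-\sigma_{ij}$. These tetrads have total mass at least $16\epsilon$. When $k=r=1$, the single tetrad $(H_1,S_{11},O,O')$ has mass at least $4\epsilon$. The proofs of (1) and (3) therefore give

$$Q=\Omega(L/\epsilon),\qquad\text{and}\qquad Q+\epsilon T=\Omega(n/\epsilon)\ \text{ when }n>1/\epsilon.$$

It remains to prove that, for every $T$,

$$Q=\Omega\big(\min\{n,1/\epsilon^2\}/\epsilon\big).\tag{7}$$

The three bounds then combine as in Theorem 1, according to whether $n\le1/\epsilon^2$.

For $n<8$, (7) follows from $Q=\Omega(L/\epsilon)$. Otherwise put

$$k=\min\big\{\lfloor\sqrt{n+1}\rfloor-1,\ \lfloor1/(128\epsilon)\rfloor\big\}\ge2,\qquad p=(128\epsilon k)^{1/4}\le1.$$

Take cases $X_1,\dots,X_k,Y_1,\dots,Y_k$, each of mass $p/(2k)$, and put the remaining mass at the origin. Give the pair $\{X_i,Y_j\}$ the *colour* $c_{ij}=1+((i+j)\bmod k)$ and an independent fair bit $\sigma_{ij}$.

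For each $(i,j)$, use an attribute equal to $1$ on $X_i$, to $-1$ on $Y_j$, and to $0$ elsewhere. Give it weight $c_{ij}-\sigma_{ij}/2$. Give each of the $2k$ cases a private attribute as well, with the nonnegative weight that makes its distance from the origin exactly $k^2$. This uses $k^2+2k\le n$ attributes.

Two different $X$'s, or two different $Y$'s, are at distance $2k^2$, while

$$d(X_i,Y_j)=2k^2+2c_{ij}-\sigma_{ij}.$$

A comparison therefore depends on $\sigma$ only if it is between two different pairs of the same colour. Such pairs are disjoint, so no triad depends on $\sigma$.

Each coloured pair has mass $\mu=p^2/(2k^2)$, counting both orders. A random tetrad depends on a given bit with probability at most $2k\mu^2=64\epsilon/k^2$. The tetrads that depend on $\sigma$ have total mass $k^2(k-1)\mu^2\ge16\epsilon$, and we use them as test instances.

Suppose $Q\le k^2/(256\epsilon)$, and fix a test instance. With probability at least $1/2$, no example depends on either of its two bits. Its answer is then $0$ with conditional probability $1/4$ and $1$ with conditional probability $3/4$. So the learner errs on it with probability at least $1/8$, and $(*)$ proves (7). □

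**Proof of part 2:** Tetrads give linear constraints on $W$, so Fact A holds for them with the same proof. This handles the first alternative and the case $L>n$.

For the remaining case, let $k=\Theta(1/\epsilon)$ be a power of two, and obtain $e$ as in Theorem 2. We show that one pool gives a list of $2^{O(k^2)}$ predictors which, with probability at least $1/2$, contains one with tetrad error $O(1/k)$.

For a pair $\pi$, define

$$\lambda(\pi)=\mathbf P^2\big(d<d(\pi)\big)+\mathbf P^2\big(d\le d(\pi)\big),\qquad F(\pi)=\lfloor k\lambda(\pi)\rfloor.$$

Then $F$ is a nondecreasing function of $d$. Let $S\subseteq\{0,\dots,2k\}$ be its set of values. If $d(\pi)<d(\pi')$, then

$$\lambda(\pi')-\lambda(\pi)\ge\mathbf P^2\big(d(\pi)\le d\le d(\pi')\big).$$

Taking an increasing union of such intervals gives, for integers $u\le u'$,

$$\mathbf P^2(u\le F\le u')\le\frac{u'-u+1}k\quad\text{whenever $d$ is not constant on }\{u\le F\le u'\}.\tag{8}$$

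Comparing by $F$ instead of $d$ gives a wrong answer only when $F(\pi)=F(\pi')$ and $d(\pi)\ne d(\pi')$. By (8), this has probability at most $1/k$.

Apply Lemma 3, with one common pool, to the cuts $\varphi_l=\mathbf 1[F<l]$ for $l=1,\dots,2k$. By Markov's inequality, with probability at least $1/2$ the resulting vectors $v_l$ satisfy

$$\sum_l\|v_l\|_1\le704k^2\qquad\text{and}\qquad\sum_l\|h_{v_l}-\varphi_l\|\le192.$$

Note that $F=\sum_l(1-\varphi_l)$. Let $\tilde F$ be $\sum_l(1-h_{v_l})$ rounded to the nearest element of $S$, with ties rounded down. Put $\Delta=|\tilde F-F|$. Rounding at most doubles the deviation from $F$, so the mean of $\Delta$ under $\mathbf P^2$ is at most $384$.

We predict $\mathbf 1[\tilde F(\pi)\le\tilde F(\pi')]$, and bound inversions by displacements in the manner of (Diaconis & Graham 1977). Suppose the prediction differs from $\mathbf 1[F(\pi)\le F(\pi')]$ and that $\Delta(\pi)\ge\Delta(\pi')$. Then $\Delta(\pi)\ge1$, and $F(\pi')$ lies within $2\Delta(\pi)$ of $F(\pi)$.

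This window contains two different elements of $S$, namely $F(\pi)$ and $\tilde F(\pi)$. So (8) bounds its mass by $5\Delta(\pi)/k$. The case $\Delta(\pi')\ge\Delta(\pi)$ is symmetric. The total tetrad error is thus at most $(1+10\cdot384)/k$.

The learner lists the predictors for all nonempty $S\subseteq\{0,\dots,2k\}$ and all $(v_l)$ with $\sum_l\|v_l\|_1\le704k^2$. By (5), there are $2^{O(k^2)}$ of them.

We finish as in steps 2 to 4 of Theorem 2. Use $O(L)$ pools, and select a predictor on $O(k(k^2+L))$ tetrads. Then fit a weight vector to its answers on $O(k(n\ln k+L))$ unlabelled quadruples. The last step uses Fact B for half-spaces through the origin, whose VC dimension is at most $n$. The final error is $O(1/k)$, which is at most $\epsilon$ for a suitable $k=\Theta(1/\epsilon)$. The learner uses $O(1/\epsilon^3+L/\epsilon)$ tetrads and $O(n/\epsilon^2)$ triads. □

## Conclusion

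We have determined, up to absolute constants, which combinations of random marks and triads suffice in the noise-free model of Satoh and Okamoto. For fixed small $\delta$ and unlimited triads, $\Theta(\min\{n/\epsilon,1/\epsilon^2\})$ marks are needed to decide nearness, and $\Theta(\min\{n/\epsilon,1/\epsilon^3\})$ tetrads are needed to order all distances.

Lemmas 1 to 3 use no property of the true distance except symmetry. They therefore apply to any learned nonnegative dissimilarity whose triad error is at most a small constant times $\epsilon^2$. For such a function, steps 2 and 3 of Theorem 2 find case-dependent thresholds with error $\epsilon$ from $O(1/\epsilon^2+L/\epsilon)$ marks and $O(L/\epsilon)$ unlabelled cases.

Two computational questions remain open. We do not know whether a weight vector with a single threshold can be found in polynomial time from the optimal budget, or whether the bound $1/\epsilon^3$ for tetrads can be attained in polynomial time.
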